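# A Characterization of Universally Consistent Kernel Matching for Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when kernel matching estimates a causal effect consistently with no regularity of the outcome regression and no quantitative overlap. The consistency theorem for error-dual-norm minimizing estimators controls the bias when the regression is a uniform limit of functions in the chosen space. We ask instead that the whole error vanish in every unconfounded study with bounded outcomes, a covariate density, and a propensity score below one. For a class of radial kernels that includes the standard ones, this happens if and only if the spectral density of the kernel is doubling and the penalty on the weights is $o(n)$. Convergence is then almost sure, and the penalty may be zero. Thus every Matérn kernel is strongly universally consistent in every dimension, with no penalty, cap, or shrinking bandwidth. The Gaussian kernel, though universal, is not universally consistent under any sequence of penalties.

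## 1 Introduction

An experimenter chooses the probabilities of treatment, but the analyst of an observational study inherits them. For some treated subjects comparable controls may be very scarce, and outcomes may depend on the covariates in an irregular way. Matching is meant to adjust for the covariates without a model for either relationship. It is therefore natural to ask which matching methods are universally consistent, in the spirit of Stone [15].

Kallus [7] showed that many matching methods are *error-dual-norm minimizing* (EDNM): they minimize the worst-case bias over the unit ball of a function space. A reproducing kernel Hilbert space (RKHS) gives *kernel matching*, a relative of kernel mean matching [5]. Theorem 7 of [7] states that the bias of an EDNM estimator vanishes if the outcome regression is in the uniform closure of the space. For a continuous kernel this forces the regression to be continuous. The noise is handled by assuming that the weights shrink, and the proof uses bounded odds of treatment.

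Later results relax either the condition on the regression or the condition on overlap. Irregular regressions are allowed in [18], where the weights are capped at a known bound on the density ratio. They are also allowed in [8], which proves convergence in probability for penalized weights when the propensity score is bounded away from one. Unpenalized energy balancing needs only positivity and a first moment of the covariates, but its consistency is proved for bounded continuous regressions [6, Cor. 3.2]. Rates and efficiency are known when the regression lies in the RKHS [4, 17], including without overlap [10]. Nearest-neighbor matching is studied in [13]. Its weights are local by construction, whereas each kernel weight depends on the whole sample.

In this paper we drop both conditions at once. We show that universality of the kernel then no longer suffices, and we find the property that replaces it. The main step is to prove that optimal weights are uniformly integrable even when nothing in the optimization asks them to spread out. Proofs are collected in the supplement.

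**Set Up.** The subjects $(X_i,T_i,Y_i(0),Y_i(1))$, $i=1,2,\dots$, are independent copies of $(X,T,Y(0),Y(1))$. For the first $n$ we observe the covariates $X_i$, the treatment $T_i\in\{0,1\}$, and $Y_i=Y_i(T_i)$. Let $\mathcal T_t=\{i\le n:T_i=t\}$ and $n_t=|\mathcal T_t|$. Let $P_t$ be the law of $X$ given $T=t$ and $\hat P_t$ its empirical version. We write $Pf$ or $P(f)$ for $\int f\,dP$.

The estimand and the estimator are
$$\mathrm{SATT}=\frac1{n_1}\sum_{i\in\mathcal T_1}(Y_i(1)-Y_i(0)),\qquad \hat\tau_W=\frac1{n_1}\sum_{i\in\mathcal T_1}Y_i-\sum_{i\in\mathcal T_0}W_iY_i .$$
The $W_i$ are *probability weights*: they are nonnegative and sum to one. They depend only on covariates and treatments. The matched control sample is $Q=\sum_{i\in\mathcal T_0}W_i\delta_{X_i}$.

**Assumption 1.** $\mathbb E[Y(0)\mid X,T]=\mathbb E[Y(0)\mid X]$, $\mathbb P(T=1)>0$, and $\mathbb P(T=0\mid X)>0$ almost surely (a.s.).

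This gives $P_1\ll P_0$, with no bound or moment condition on $dP_1/dP_0$.

## 2 EDNM without Strong Overlap

**Bias and Noise.** Let $f_0(x)=\mathbb E[Y(0)\mid X=x]$ and $\epsilon_i=Y_i(0)-f_0(X_i)$. As in [7], $\hat\tau_W-\mathrm{SATT}=F_W+E_W$, where
$$F_W=\hat P_1f_0-Qf_0,\qquad E_W=\frac1{n_1}\sum_{i\in\mathcal T_1}\epsilon_i-\sum_{i\in\mathcal T_0}W_i\epsilon_i .$$

**The Optimal Weights.** For a seminormed space $\mathcal F$ of measurable functions, let $\mathfrak E(W;\mathcal F)=\sup_{\|f\|\le1}(\hat P_1f-Qf)$. Given a set $\mathcal W_0$ of probability weights and a penalty $\lambda_n\ge0$, we take
$$W\in\operatorname*{argmin}_{W\in\mathcal W_0}\ \mathfrak E^2(W;\mathcal F)+\lambda_n\|W\|_2^2.\tag{1}$$
The case $\lambda_n=0$ is EDNM, and the penalized version is that of [8]. We call $\mathcal W_0$ *rich* if, for some fixed $\underline n$, it contains the uniform weights on every set of at least $\underline n$ controls.

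### 2.1 General Spaces

We begin with a simple sharpening of [7, Thm. 7]. Fix $x_0$ and let $\Psi(x)$ be the functional $f\mapsto f(x)-f(x_0)$.

**Theorem 1.** *Suppose Assumption 1 holds, $\mathcal W_0$ is rich, $\lambda_n/n\to0$ a.s., and $\Psi$ is Bochner integrable under $P_1$ as a map into $\mathcal F^*$. Then the optimal value of (1) tends to zero a.s. Hence $F_W\to0$ a.s. whenever $f_0$ is in the uniform closure of $\mathcal F$.*

So B-convexity, second moments, and bounded odds are unnecessary. Removing the condition on $f_0$ is much harder, and occupies the rest of the paper.

### 2.2 Kernel Matching

Let the covariates take values in $\mathbb R^d\times D$, where $d\ge1$ and $D$ is a finite subset of a Euclidean space. The set $D$ holds any dummy variables and may be a single point. Densities are taken with respect to Lebesgue measure times counting measure. Consider a kernel
$$\mathcal K(x,x')=\int e^{-s|x-x'|^2}\Lambda(ds),$$
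with $\Lambda$ a probability measure on $(0,\infty)$. Up to scale and an additive constant, these are all the nonconstant continuous radial kernels that are valid in every dimension [12]. The spectral density on $\mathbb R^d$ is $\kappa(|\xi|)$, where
$$\kappa(r)=\int(\pi/s)^{d/2}e^{-r^2/4s}\Lambda(ds)$$
is positive, smooth, and decreasing for $r>0$. Unless stated otherwise, kernel matching means (1) with $\mathcal F$ the RKHS of $\mathcal K$ and $\mathcal W_0$ the set of all probability weights.

**Assumption 2.** $\limsup_{r\to\infty}\kappa(2r)/\kappa(r)<2^{-d}$.

Integrability of the spectral density already forces the lower limit to be at most $2^{-d}$.

**Definition 1.** The kernel is *doubling* if $\liminf_{r\to\infty}\kappa(2r)/\kappa(r)>0$.

For the Matérn kernel of any smoothness $\nu>0$, the ratio tends to $2^{-d-2\nu}$. This includes the Laplace kernel $e^{-|x-x'|}$. For the Gaussian and inverse multiquadric kernels the ratio tends to zero. All of these kernels satisfy Assumption 2, and among them only the Matérn kernels are doubling.

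### 2.3 Universal Consistency

**Definition 2.** A study is *admissible* if Assumption 1 holds, $X$ has a density, and $Y(0)$ is bounded. A method is *weakly* (*strongly*) *universally consistent* if $\hat\tau_W-\mathrm{SATT}\to0$ in probability (a.s.) in every admissible study.

The density may be unbounded, may vanish on an arbitrary set, and may have any tails. The regression and the propensity score need only be measurable. Our main result is the following.

**Theorem 2.** *Suppose Assumption 2 holds, and let $\lambda_n\ge0$ be any deterministic sequence. The following are equivalent:*

1. *Kernel matching is weakly universally consistent.*
2. *Kernel matching is strongly universally consistent.*
3. *The kernel is doubling and $\lambda_n/n\to0$.*

Sufficiency comes from a property of the weights. Let
$$R_n(M)=\sum_{i\in\mathcal T_0}W_i\,\mathbb I[W_i>M/n].$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $X$ has a density, and the kernel is doubling. Let $\lambda_n\ge0$ be any function of the covariates and treatments with $\lambda_n/n\to0$ a.s. Then kernel matching satisfies*
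$$\lim_{M\to\infty}\limsup_{n\to\infty}R_n(M)=0\quad\text{a.s.}\tag{2}$$
*Consequently:*

*(a) if $f_0$ is bounded, then $F_W\to0$ a.s.;*

*(b) if $f_0$ and $\operatorname{Var}(Y(0)\mid X,T)$ are bounded, then $\hat\tau_W-\mathrm{SATT}\to0$ in probability;*

*(c) if $Y(0)$ is bounded, then $\hat\tau_W-\mathrm{SATT}\to0$ a.s.*

The usual argument compares $W$ with inverse propensity weights. That is too coarse here, because a few poorly matched treated subjects can dominate the objective, and one must show that they do not disturb the weights elsewhere. We read the optimality conditions as an obstacle problem for the worst-case function. We then measure its energy at a scale that varies with location and follows the gaps in the matched sample. This weighted energy tends to zero. Each gap costs energy in proportion to its volume, so gaps are rare.

The argument adapts several known ideas. Local energy estimates and bounds for functions with scattered zeros are used for kernel interpolation in [3, 11]. Energy estimates with a nonlocal tail appear in [1], and a random Lipschitz stopping scale appears in [2]. The covering and maximal-function arguments are classical [14].

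## 3 Negative Results

In this section we construct two fictitious studies. Both have no noise, no effect, and $0<\mathbb P(T=1\mid X)<1$ a.s.

**A Study with Scarce Controls.** Without doubling, a shortage of controls on a small set can push nearly all the weight onto another small set.

**Theorem 4.** *Suppose Assumption 2 holds and the kernel is not doubling. Let $\mathcal W_0$ be rich, $\lambda_n=o(n)$ deterministic, and $\varepsilon>0$. There are an admissible study with $Y(0)=Y(1)=f_0(X)\in\{0,1\}$ and a deterministic subsequence along which $\lim\hat\tau_W\le-1+\varepsilon$ a.s.*

This is nearly the largest error possible. It does not contradict [7] or [8], since $f_0$ is discontinuous and the odds are unbounded. The proof uses a test function of the kind behind the Chebyshev–Markov–Stieltjes inequalities [16, §3.41].

**A Study without a Density.** Some condition on the law of $X$ is needed in Definition 2.

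**Theorem 5.** *Let $d=1$, let the kernel be Matérn with $\nu>1$, and let $\lambda_n=o(n)$ be deterministic. There is a study satisfying Assumption 1, with $X$ in a countable subset of $[0,1]$ and $Y(0)=Y(1)=\mathbb I[X=0]$, in which $\hat\tau_W\to1/2$ a.s. along a deterministic subsequence.*

## 4 Conclusion

We characterized the kernels and penalties for which kernel matching is consistent in every admissible study. Approximating all continuous functions is not enough: the spectral density must also be doubling. When it is, the original unpenalized estimator is strongly consistent.

Our positive result concerns a fixed kernel, general probability weights, and bounded regressions, and it gives no rate. We leave open its extension to integer weights and to kernels that violate Assumption 2.

# Supplementary Material

**Proofs**

*Proof of Theorem 1.* Let $Q^*$ be a probability measure with $dQ^*/dP_0\le B$ under which $\Psi$ is Bochner integrable. Following [7], retain each control independently with probability $B^{-1}(dQ^*/dP_0)(X_i)$. The retained covariates are i.i.d. with law $Q^*$, and their number is asymptotic to $n_0/B$. Uniform weights on them are eventually feasible, and their penalty tends to zero. Averages of i.i.d. Bochner integrable variables converge a.s. to their mean in any Banach space [9, Cor. 7.10]. Therefore
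$$\limsup_n\big\{\mathfrak E^2(W;\mathcal F)+\lambda_n\|W\|_2^2\big\}\le\|Q^*\Psi-P_1\Psi\|_*^2\quad\text{a.s.}\tag{3}$$
So far we have not used $P_1\ll P_0$.

Now take $Q^*=P_1(\,\cdot\mid dP_1/dP_0\le k)$ and let $k\to\infty$. The right side of (3) tends to zero by dominated convergence. Finally, $|F_W|\le\|g\|\,\mathfrak E(W;\mathcal F)+2\|f_0-g\|_\infty$ for every $g\in\mathcal F$. $\square$

**Facts about the Kernel.** Write $\|\sigma\|_{\mathcal K}^2=\iint\mathcal K\,d\sigma\,d\sigma$, so that $\mathfrak E=\|\hat P_1-Q\|_{\mathcal K}$. We call each set $\mathbb R^d\times\{z\}$ a *slice* and identify it with $\mathbb R^d$. For $\sigma$ on one slice, with $\hat\sigma(\xi)=\int e^{-i\xi\cdot x}d\sigma$,
$$\|\sigma\|_{\mathcal K}^2=(2\pi)^{-d}\int\kappa(|\xi|)\,|\hat\sigma(\xi)|^2d\xi.\tag{4}$$

This norm metrizes weak convergence of probability measures. One direction holds because $\mathcal K$ is bounded and continuous. For the other, functions on the ambient Euclidean space with smooth, compactly supported Fourier transforms lie in the RKHS and are uniformly dense in $C_0$.

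Every probability measure $Q^*$ on the support of $P_0$ is a weak limit of measures with bounded $P_0$-density. So for rich $\mathcal W_0$ and $\lambda_n=o(n)$, whether or not $P_1\ll P_0$, (3) gives
$$\limsup_n\|Q-P_1\|_{\mathcal K}\le\|Q^*-P_1\|_{\mathcal K}\quad\text{a.s.}\tag{5}$$

Below, $C$ and $c$ denote positive constants that depend only on $d$ and the kernel. By Assumption 2 there is $\theta\in(0,1)$ such that the right inequality in
$$c\,(r/r')^{L}\le\kappa(r')/\kappa(r)\le C\,(r/r')^{d+3\theta},\qquad1\le r\le r',\tag{6}$$
holds. For a doubling kernel the left inequality also holds, for some integer $L$.

*Proof of Theorem 2.* Theorem 3(c) gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate. By Theorem 4, it remains to show that statement 1 fails when $\lambda_n\ge\gamma n$ along a subsequence, for some $\gamma>0$.

Since $\mathfrak E^2\le2$, comparison with uniform weights gives $n_0\|W\|_2^2\le1+2/\gamma$ along that subsequence. Choose equivalent densities for $P_0,P_1$ and a set $U$ with $P_1(U)=1/2$ and $(1+2/\gamma)P_0(U)\le1/16$. Let $\mathbb P(T=1)=1/2$ and $Y(0)=Y(1)=\mathbb I[X\in U]$. Then
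$$Q(U)\le\|W\|_2\,(n_0\hat P_0(U))^{1/2}\le1/4+o(1).$$
So $\hat\tau_W\ge1/4-o(1)$ along the subsequence, while $\mathrm{SATT}=0$. $\square$

**Two Lemmas for Theorem 3.** Assume both inequalities in (6). Fix a smooth, positive, even function $m$ on $\mathbb R^d$ that equals $1/\kappa(|\xi|)$ for $|\xi|\ge1$. We have $|\partial^\alpha e^{-|\xi|^2/4s}|\le C_\alpha|\xi|^{-|\alpha|}e^{-|\xi|^2/16s}$, and hence $|\partial^\alpha\kappa(|\xi|)|\le C_\alpha|\xi|^{-|\alpha|}\kappa(|\xi|/2)$. Doubling then gives
$$|\partial^\alpha m(\xi)|\le C_\alpha(1+|\xi|)^{-|\alpha|}m(\xi).\tag{7}$$

Let $\mathcal H$ be the Hilbert space of real functions with inner product $\langle f,g\rangle=(2\pi)^{-d}\int m\hat f\,\overline{\hat g}$. Its elements are continuous, and $\|f\|_2\le C\|f\|_{\mathcal H}$. For $0<\ell\le1$ put
$$a(\ell)=1/\kappa(1/\ell),\qquad m_\ell=m+a(\ell),\qquad\|f\|_{(\ell)}^2=\|f\|_{\mathcal H}^2+a(\ell)\|f\|_2^2 .$$
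The function $a$ is decreasing. By (6), $m_\ell(\xi)\asymp1/\kappa(|\xi|+1/\ell)$, and so
$$m_\ell(0)\le Ca(\ell),\qquad m_\ell(\xi)\ge c\,a(\ell)(1+\ell|\xi|)^{d+3\theta},\qquad m_\ell(\xi)\le C(1+\ell|\xi-\xi'|)^Lm_\ell(\xi').\tag{8}$$

An *$\ell$-bump* is a smooth real function $\chi$, supported in a ball of radius $4\ell$, with $|\partial^\alpha\chi|\le C_\alpha\ell^{-|\alpha|}$ for all $\alpha$. Constants in estimates about bumps may depend on these $C_\alpha$. Finally, let $J(r)=r^{-d}a(r)$ for $r\le1$ and $J(r)=a(1)r^{-d-1}$ for $r>1$.

**Lemma 6.** *Let $f,g\in\mathcal H$, let $\chi$ be an $\ell$-bump, and let $\delta>0$. Then:*

*(i) $\|\chi\|_{(\ell)}^2\le Ca(\ell)\ell^d$ and $\|\chi f\|_{(\ell)}\le C\|f\|_{(\ell)}$;*

*(ii) $|f(x)-f(y)|\le C\min(1,|x-y|/\ell)^\theta\,(a(\ell)\ell^d)^{-1/2}\|f\|_{(\ell)}$;*

*(iii) $|\langle f,\chi g\rangle-\langle\chi f,g\rangle|\le\big(\delta\|f\|_{(\ell)}+C_\delta\,a(\ell)^{1/2}\|f\|_2\big)\|g\|_{(\ell)}$;*

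*(iv) $|\langle f,g\rangle|\le C\iint J(|x-y|)\,|f(x)|\,|g(y)|\,dx\,dy$.*

*Proof.* (i) For every $k$, $|\hat\chi(\xi)|\le C_k\ell^d(1+\ell|\xi|)^{-k}$. Combine this with (8) and Young's convolution inequality.

(ii) Use Fourier inversion and the bound $|e^{i\xi\cdot x}-e^{i\xi\cdot y}|\le2\min(1,|x-y|/\ell)^\theta(1+\ell|\xi|)^\theta$. The claim follows by Cauchy–Schwarz, since (8) gives $\int(1+\ell|\xi|)^{2\theta}m_\ell^{-1}d\xi\le C/(a(\ell)\ell^d)$.

(iii) The left side is at most
$$C\iint|m(\xi)-m(\xi')|\,|\hat f(\xi)|\,|\hat\chi(\xi-\xi')|\,|\hat g(\xi')|\,d\xi\,d\xi'.$$
By (7), $|\nabla m(\zeta)|\le C/(r\kappa(r))$ at $r=|\zeta|+1$. By (6) we may replace $r$ with $|\zeta|+1/\ell$, which gives $|\nabla m(\zeta)|\le C\ell\,m_\ell(\zeta)/(1+\ell|\zeta|)$. Integrating from $\xi$ to $\xi'$ and using (8),
$$|m(\xi)-m(\xi')|\le C(1+\ell|\xi-\xi'|)^{L+2}\,\frac{m_\ell(\xi)^{1/2}}{1+\ell|\xi|}\,m_\ell(\xi')^{1/2}.$$
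By Young's inequality the double integral is at most $C\|(1+\ell|\xi|)^{-1}m_\ell^{1/2}\hat f\|_2\,\|g\|_{(\ell)}$. Split the first norm at $\ell|\xi|=C/\delta$, and use $m_\ell\le C_\delta a(\ell)$ below that frequency.

(iv) Split $m$ by a smooth dyadic partition of unity into pieces on which $1+|\xi|\asymp2^k$, $k\ge0$. By (7) and integration by parts, the inverse transform of piece $k$ is at most $C2^{kd}a(2^{-k})(1+2^k|x|)^{-d-L-1}$ in absolute value. By (6) these bounds sum to at most $CJ(|x|)$. $\square$

Next let $h>0$, and let $\ell:\mathbb R^d\to[h,1]$ be $\frac1{20}$-Lipschitz. Take a maximal family of disjoint balls $B(x_j,\ell_j/4)$, where $\ell_j=\ell(x_j)$. By maximality the *cells* $B_j=B(x_j,\ell_j)$ cover $\mathbb R^d$. On $4B_j$ we have $0.8\ell_j\le\ell\le1.2\ell_j$. Write $k\sim j$ if $4B_k$ meets $4B_j$. Comparing volumes shows that each $j$ has at most $C$ such neighbors.

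Choose $\ell_j$-bumps $\chi_j,\tilde\chi_j$ with values in $[0,1]$. Let $\chi_j$ equal one on $B_j$ and be supported in $2B_j$. Let $\tilde\chi_j$ equal one on $3B_j$ and be supported in $4B_j$. Then the functions $\phi_j=\chi_j/\sum_k\chi_k$ are $\ell_j$-bumps that sum to one. For $v\in\mathcal H$ define
$$a_j=a(\ell_j),\qquad e_j=a_j^{1/2}\|\chi_jv\|_{(\ell_j)},\qquad\bar e_j=\sum_{k\sim j}e_k,$$
$$g(x)=a(\ell(x))\,|v(x)|,\qquad\Gamma(x)=\int_{|x-y|\ge\ell(y)/2}J(|x-y|)\,|v(y)|\,dy .$$

**Lemma 7.** *With constants that do not depend on $h$ or on the function $\ell$:*

*(i) $\|\Gamma\|_2\le C\|g\|_2$;*

*(ii) $e_j^2\le a_j\langle v,\chi_j^2v\rangle+\delta\bar e_j^2+C_\delta\int_{4B_j}(g^2+\Gamma^2)$ for every $\delta>0$;*

*(iii) $|\langle v,f\rangle|\le C\ell_j^{d/2}\big(\bar e_j+\|\Gamma\|_{L_2(2B_j)}\big)$ for every $\ell_j$-bump $f$ supported in $2B_j$.*

*Proof.* Let $\mathcal M$ be the Hardy–Littlewood maximal operator. It is bounded on $L_2$ and of weak type $(1,1)$. Convolution with a nonnegative, radially decreasing function is bounded pointwise by $\mathcal M$ times the integral of that function [14, Chs. I and III].

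(i) By (6), $\int J(\max(|x|,r/2))\,dx\le Ca(r)$ for $r\le1$. So for $f\ge0$, Fubini's theorem gives $\int f\Gamma\le C\int g\,\mathcal Mf\le C\|g\|_2\|f\|_2$.

(ii) and (iii). Put $v_j=\tilde\chi_jv=\sum_{k\sim j}(\tilde\chi_j/\sum_i\chi_i)\,\chi_kv$. Lemma 6(i) gives
$$a_j^{1/2}\|v_j\|_{(\ell_j)}\le C\bar e_j.\tag{9}$$
If $x\in2B_j$ and $y\notin3B_j$, then $|x-y|\ge\ell_j$, and so $\ell(y)\le1.1\ell_j+|x-y|/20\le2|x-y|$. By Lemma 6(iv), for every $f\in\mathcal H$ supported in $2B_j$,
$$|\langle v-v_j,f\rangle|\le C\int|f|\,\Gamma.\tag{10}$$
Part (iii) follows from (9), (10), and Lemma 6(i).

For (ii), write $e_j^2=a_j\langle\chi_jv_j,\chi_jv\rangle+a_j^2\|\chi_jv\|_2^2$. Move $\chi_j$ across the inner product by Lemma 6(iii), and then replace $v_j$ with $v$ by (10). Using (9), this gives
$$e_j^2\le a_j\langle v,\chi_j^2v\rangle+\big(C\delta\bar e_j+C_\delta\|g\|_{L_2(4B_j)}\big)e_j+C\int_{2B_j}(g\Gamma+g^2).$$
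Now use $e_j\le\bar e_j$ and the arithmetic–geometric mean inequality, and rescale $\delta$. $\square$

*Proof of Theorem 3.*

**Step 1: An event of probability one.** Almost surely $n_t/n\to\mathbb P(T=t)>0$ and $\lambda_n/n\to0$. By Theorem 1 the optimal value of (1) tends to zero a.s., so $\hat P_1$ and $Q$ both converge weakly to $P_1$.

We also claim that a.s., simultaneously for all sequences of dyadic mesh sizes $w_n\to0$ with $nw_n^d\to\infty$, the histogram of $\hat P_t$ converges in $L_1$ to the density of $P_t$. To see this, let $\Delta_n(w)=\sum_I|\hat P_t(I)-P_t(I)|$, summed over the dyadic cubes $I$ of side $w$ in all slices. This quantity can only increase under refinement.

Let $w_{n,k}$ be the dyadic size with $k\le nw_{n,k}^d<2^dk$. For each integer $R$, Cauchy–Schwarz bounds the mean of $\Delta_n(w_{n,k})$, given the treatments, by
$$\big(|D|(2R)^dn/(kn_t)\big)^{1/2}+2P_t\big(([-R,R)^d\times D)^c\big).$$
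By McDiarmid's inequality, it exceeds this mean by $\delta$ with conditional probability at most $e^{-n_t\delta^2/2}$. Borel–Cantelli gives $\lim_k\limsup_n\Delta_n(w_{n,k})=0$ a.s., and hence $\Delta_n(w_n)\to0$. The claim follows because the cube averages of a density converge to it in $L_1$.

We fix a sample path with all these properties. The proof of (2) is deterministic from here on. It suffices to prove $R_n(M_n)\to0$ for every sequence $M_n\to\infty$, since a failure of (2) would produce a diagonal sequence violating this.

We fix such a sequence and treat one slice, labeled $z$, at a time. Let $\mu$ be the restriction of $\hat P_1$ to the slice, let $Q$ also denote its own restriction, and put $\sigma=\mu-Q$. Let $p$ and $q$ be the densities of $P_1$ and $P_0$ on the slice.

Fix $\varepsilon>0$. A number $\eta\in(0,1)$ depending only on $d$ and the kernel is specified in Step 5. Constants $C',c'$ may depend on $\varepsilon$, $\eta$, and the study, but not on $n$. We take $n$ large and drop it from the notation.

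**Step 2: The finest scale and the regular points.** Put $b=\min\{M,n/(1+\lambda)\}^{1/3}$, so that $b\to\infty$ and $b^2/M\to0$. Define $h$ by
$$\max\{h^{-d},\lambda a(h)\}=n/b^2.\tag{11}$$
The left side is continuous and decreasing in $h$. It is unbounded near zero and is $o(n/b^2)$ at each fixed argument. So $h$ exists and $h\to0$. Take a dyadic mesh $w\asymp hb^{-1/d}$. Then $w/h\to0$ and $nw^d\to\infty$.

Call a control in the slice *used* if $W_i>0$, and *light* if $W_i\le b/n$. Let $p_n$ and $q_n$ be the histograms of $\mu$ and of $n_0^{-1}\sum_{\text{light}}\delta_{X_i}$. At most $n/b$ controls are not light, so Step 1 gives
$$\|p_n-p\|_1+\|q_n-q\|_1\to0.\tag{12}$$
In particular $\int_{\{q_n=0\}}q\to0$. Since $P_1\ll P_0$, also $\int_{\{q_n=0\}}p\to0$, and hence $\mu\{q_n=0\}\to0$. Every point outside $\{q_n=0\}$ is within $\sqrt d\,w=o(h)$ of a light control. Therefore
$$\int\beta^2d\mu\to0,\qquad\text{where }\ \beta(x)=\min\{1,\operatorname{dist}(x,\text{light controls})/h\}^\theta.\tag{13}$$

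Choose $A\ge1$ so that the set $\{|y|\le A,\ A^{-1}\le p(y)\le A,\ q(y)\ge A^{-1}\}$ misses at most $\varepsilon/2$ of the mass of $p$. Let $\gamma=(\eta/60)^d/(4A)$. For $r_0\in(0,1]$, let $G$ consist of those $y$ in this set for which the average of $|p-p(y)|+|q-q(y)|$ over $B(y,r)$ is at most $\gamma$ for all $r\le30r_0$. By Lebesgue's differentiation theorem we can fix $r_0$ so that $\int_{G^c}p\le\varepsilon$. Put
$$G_n=\{y\in G:\ \mathcal M(|p_n-p|+|q_n-q|)(y)\le\gamma\}.$$
By (12) and the weak type inequality, $\int_{G_n^c}p\le\varepsilon+o(1)$.

Let $y\in G_n$ and $h\le r\le r_0$. The integral of $|p_n-p(y)|+|q_n-q(y)|$ over $B(y,30r)$ is at most $|B(0,\eta r/2)|/(2A)$. So $p_n$ and $q_n$ each have at least that much mass on every ball of radius $\eta r/2$ inside $B(y,30r)$. Mesh cubes have diameter less than $\eta r/2$, and we obtain:

> **(G)** If $y\in G_n$ and $h\le r\le r_0$, then $\mu(B(y,25r))\le C'r^d$. Every ball of radius $\eta r$ centered in $B(y,25r)$ contains a light control and has $\mu$-mass at least $c'r^d$.

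**Step 3: The obstacle problem.** Let $u=\int\mathcal K(\cdot,x')\,d(\hat P_1-Q)(x')$, integrated over all slices. The optimality conditions for (1) give a number $c_W$ such that $u(X_i)-c_W\le\lambda W_i$ for all controls, with equality when $W_i>0$. Multiplying by $W_i$ and summing gives $|c_W|\le\mathfrak E+\lambda\|W\|_2^2\to0$.

On our slice, $\hat u=\kappa\hat\sigma+\sum_{z'\ne z}\kappa_{z'}\hat\sigma_{z'}$. Here $\sigma_{z'}$ is the restriction of $\hat P_1-Q$ to slice $z'$, and
$$\kappa_{z'}(\xi)=\int(\pi/s)^{d/2}e^{-|\xi|^2/4s-s|z-z'|^2}\Lambda(ds).$$
All moments of $\kappa_{z'}$ are finite, because $s^{k/2}e^{-s|z-z'|^2}$ is bounded for each $k$. The function $\kappa-1/m$ is integrable with compact support, and $1/m$ is integrable. By Step 1, $\hat\sigma$ and the $\hat\sigma_{z'}$ tend to zero pointwise and boundedly.

Let $\tilde u$ have Fourier transform $\hat\sigma/m$. By dominated convergence, $\|\tilde u\|_{\mathcal H}\to0$, and $u-\tilde u$ tends to zero uniformly together with each of its derivatives. Fix $\zeta\in C_c^\infty$ equal to one on $B^*=B(0,A+50)$, and put
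$$v=\tilde u+\zeta\,(u-c_W-\tilde u).$$
Let $\psi$ be the result of applying the Fourier multiplier $m$ to the second summand. Since $m$ grows polynomially,
$$\|v\|_{\mathcal H}\to0,\qquad\|\psi\|_2\to0,\qquad\langle v,f\rangle=\sigma(f)+\int\psi f\quad\text{for all }f\in\mathcal H.\tag{14}$$
In $B^*$ we have $v=u-c_W$. So, by (11), within $B^*$,
$$v(X_i)=\lambda W_i\ge0\ \text{ at used controls},\qquad a(h)\,v(X_i)\le1/b\ \text{ at light controls}.\tag{15}$$

**Step 4: A scale that follows the gaps.** Say that $(y,r)$ has a *gap* if some ball of radius $2\eta r$ centered in $B(y,25r)$ contains no used control. For $y\in G_n$ and $x\in\mathbb R^d$ put
$$\rho(y)=\sup\big(\{h\}\cup\{r\in[h,r_0]:(y,r)\text{ has a gap}\}\big),$$
$$\ell(x)=\min\Big\{r_0,\ \inf_{y\in G_n}\big(\rho(y)+|x-y|/20\big)\Big\}.$$
Then $\ell$ is $\frac1{20}$-Lipschitz with values in $[h,r_0]$. We use the notation of Lemma 7 for this $\ell$ and $v$.

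Call cell $j$ *active* if $\ell_j<r_0$. For such a cell let $r=\min(2\ell_j,r_0)>\ell_j$. Some $y\in G_n$ has $\rho(y)+|x_j-y|/20<r$. Then $(y,r)$ has no gap, and $4B_j\subset B(y,25r)\subset B^*$. Together with (G), this gives:

> **(A)** If $j$ is active, then $\mu(2B_j)\le C'\ell_j^d$. Every point of $2B_j$ is within $4\eta\ell_j$ of a light control and within $4\eta\ell_j$ of a used control.

There are finitely many active cells, and $\sum_{\text{active}}\ell_j^d\le C'$. A fixed bounded region contains the centers of at most $C'$ inactive cells. Each of these has $e_j\le C'\|v\|_{\mathcal H}=o(1)$.

**Step 5: The weighted energy vanishes.** Put
$$\mathcal N=\sum_{\text{active}}e_j^2,\qquad\omega=\sum_{\text{active}}a_j\chi_j^2 .$$
By the last remark, $\sum_{\text{active}}\bar e_j^2\le C\mathcal N+o(1)$. Sum Lemma 7(ii) over the active cells with $\delta$ small, and apply Lemma 7(i). This gives
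$$\mathcal N\le2\langle v,\omega v\rangle+C\|g\|_2^2+o(1).\tag{16}$$

Let $j$ be active and put $f_j=a_j\chi_jv$. By (15), $f_j\ge0$ at all used controls and $f_j\le1/b$ at all light controls. By Lemma 6(ii),
$$|f_j(x)-f_j(y)|\le C\min(1,|x-y|/\ell_j)^\theta\,\ell_j^{-d/2}e_j.\tag{17}$$
By (A), it follows that $a_j|v|\le1/b+C\eta^\theta\ell_j^{-d/2}e_j$ on $B_j$. On inactive cells $g\le C'|v|$. Hence
$$\|g\|_2^2\le C\eta^{2\theta}\mathcal N+o(1).\tag{18}$$

Comparing $x$ with its nearest light control in (17), and using $\ell_j\ge h$, gives $f_j(x)\le1/b+C\beta(x)\ell_j^{-d/2}e_j$. By Cauchy–Schwarz, (A), and (13),
$$\mu(\omega v)=\sum_{\text{active}}\int\chi_jf_j\,d\mu\le\frac Cb+C'\sum_{\text{active}}e_j\Big(\int_{2B_j}\beta^2d\mu\Big)^{1/2}\le o(1)\,(1+\mathcal N^{1/2}).$$
By (15), $Q(\omega v)=\lambda\sum_i\omega(X_i)W_i^2\ge0$. Also $|\int\psi\omega v|\le C\|\psi\|_2\|g\|_2$. Substitute (14) with $f=\omega v$ into (16), and use (18):
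$$\mathcal N+2Q(\omega v)\le C_1\eta^{2\theta}\mathcal N+o(1)\,(1+\mathcal N^{1/2}).$$
The constant $C_1$ comes from (16) and (18), so it depends only on $d$ and the kernel. We take $\eta$ with $C_1\eta^{2\theta}\le1/2$ and conclude that
$$\mathcal N\to0,\qquad Q(\omega v)\to0,\qquad\|g\|_2\to0.\tag{19}$$

Put $S_j=\bar e_j+\|\Gamma+|\psi|\|_{L_2(2B_j)}$. By (14), (19), and Lemma 7, for all $\ell_j$-bumps $f$ supported in $2B_j$,
$$|\sigma(f)|\le C\ell_j^{d/2}S_j,\qquad\text{and}\qquad\sum_{j:\,x_j\in B^*}S_j^2\to0.\tag{20}$$

**Step 6: Gaps are rare.** Suppose $y\in G_n$ and $\rho(y)>h$. Then $(y,r)$ has a gap for some $r\in[h,r_0]$ with $r>\rho(y)/2$. Let $B(y',2\eta r)$ be the ball with no used control. Take a rescaled cutoff $f\ge0$ that equals one on $B(y',\eta r)$ and is supported in $B(y',3\eta r/2)$. By (G),
$$\sigma(f)=\mu(f)\ge c'r^d .$$

Suppose $2B_j$ meets the support of $f$ at a point $x$. Then $0.9\ell_j\le\ell(x)\le\rho(y)+27r/20$, so $\ell_j\le4r$. We also have $\ell_j\ge r/8$. This is clear if $j$ is inactive. If $j$ is active it follows from (A), because $x$ is at distance at least $\eta r/2$ from every used control.

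Thus there are at most $C$ such cells, and each has $x_j\in B^*$. Each $f\phi_j$ is an $\ell_j$-bump, with bounds depending on $\eta$. Since $\sigma(f)=\sum_j\sigma(f\phi_j)$, (20) shows that one of these cells has $S_j^2\ge c'\ell_j^d$. For that cell, $|y-x_j|\le27r+2\ell_j\le218\ell_j$.

So $\{y\in G_n:\rho(y)>h\}$ is covered by balls of total volume at most $C'\sum_{x_j\in B^*}S_j^2$, which tends to zero. Let $G_n'$ be $G_n$ with these balls removed. Then $\rho=h$ on $G_n'$, and $\int_{(G_n')^c}p\le\varepsilon+o(1)$.

**Step 7: The weights spread out.** Call cell $j$ *fine* if $\ell_j\le2h$, and put $\Phi=\sum_{\text{fine}}\phi_j$. Fine cells are active, so there are at most $C'h^{-d}$ of them.

If $y\in G_n'$ and $|x-y|\le h$, then $\ell(x)\le1.05h$. Every cell with $x\in2B_j$ is then fine, and $\Phi(x)=1$. So $\Phi=1$ on each mesh cube that meets $G_n'$, and (12) gives $\mu(1-\Phi)\le\varepsilon+o(1)$. By (20) and Cauchy–Schwarz, $\sigma(\Phi)\to0$. By weak convergence, $\sigma(1)\to0$. Hence
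$$Q(1-\Phi)\le\varepsilon+o(1).\tag{21}$$

We claim that, summing over the controls in the slice,
$$\sum_i\Phi(X_i)^2W_i^2\le C'b^2/n.\tag{22}$$
By (11) there are two cases. If $h^{-d}=n/b^2$, then bounded overlap of the cells, nonnegativity of the weights, (A), and (20) give
$$\sum_i\Phi(X_i)^2W_i^2\le C\sum_{\text{fine}}Q(\phi_j)^2\le C\sum_{\text{fine}}\big(\mu(\phi_j)^2+\sigma(\phi_j)^2\big)\le C'h^d\sum_{\text{fine}}\big(\mu(\phi_j)+S_j^2\big)\le C'h^d .$$
If instead $\lambda a(h)=n/b^2$, we use $\omega\ge c\,a(h)\Phi^2$. The sum is then at most $CQ(\omega v)/(\lambda a(h))$, and (19) gives the claim.

By (21) and (22),
$$\sum_iW_i\,\mathbb I[W_i>M/n]\le Q(1-\Phi^2)+\frac nM\sum_i\Phi(X_i)^2W_i^2\le2\varepsilon+o(1)+\frac{C'b^2}{M}.$$
Since $b^2/M\to0$, $\varepsilon$ is arbitrary, and there are finitely many slices, $R_n(M_n)\to0$. This proves (2).

**Step 8: Consistency.** We return to the whole space. Suppose $|f_0|\le1$. For each integer $M$, choose a continuous $f$ with $|f|\le1$ and $(P_0+P_1)|f_0-f|\le M^{-2}$. Then
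$$|F_W|\le|\hat P_1f-Qf|+\hat P_1|f_0-f|+M\hat P_0|f_0-f|+2R_n(M).$$
Let $n\to\infty$ and then $M\to\infty$. Weak convergence, the strong law, and (2) give (a).

Given all covariates and treatments, the $\epsilon_i$ are independent and centered. If their conditional variances are bounded, the conditional second moment of $E_W$ is at most a constant times $1/n_1+M/n+R_n(M)$. This gives (b).

Now suppose $|\epsilon_i|\le B$. The controls with $W_i>M/n$ contribute at most $BR_n(M)$ to $|E_W|$. The other weights have squares summing to at most $M/n$. By Hoeffding's inequality, their contribution exceeds $\delta$ with probability at most $2e^{-n\delta^2/(2B^2M)}$, so it vanishes a.s. The treated average vanishes by the strong law. Letting $M\to\infty$ gives (c). $\square$

*Proof of Theorem 4.* We work in one slice and take $\mathbb P(T=1)=1/2$. Let $P_1$ have density
$$p(x)=\prod_{i=1}^d\frac{1-\cos x_i}{\pi x_i^2},\qquad\text{so that}\qquad\hat p(\xi)=\prod_{i=1}^d(1-|\xi_i|)_+ .$$

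**One stage.** We claim that for each $\delta\in(0,1)$ there are open sets $V,U$, each of $P_1$-measure at most $\delta$, and a probability measure $Q^*\ne P_1$ on $V^c$, such that every probability measure $Q$ satisfies
$$Q(V)=0\ \text{ and }\ \|Q-P_1\|_{\mathcal K}\le2\|Q^*-P_1\|_{\mathcal K}\quad\Longrightarrow\quad Q(U)\ge1-\delta.\tag{23}$$

Fix an integer $N>2/\delta$, and call the odd multiples of $\pi/N$ *nodes*. For a large frequency $\Omega$, put
$$V=\{x:\operatorname{dist}(\Omega x_1,2\pi\mathbb Z)<\pi/N\},\qquad U=\{x:\operatorname{dist}(\Omega x_1,\text{nodes})<\pi/N^2\}.$$
Both have $P_1$-measure tending to $1/N$ as $\Omega\to\infty$.

Let $Q^*$ be carried by the hyperplanes on which $\Omega x_1$ is a node, with density $2\pi p/(N\Omega)$ on each. These hyperplanes lie in $V^c$. By Poisson summation,
$$\hat Q^*(\xi)=\sum_{k\in\mathbb Z}(-1)^k\,\hat p(\xi_1-kN\Omega,\xi_2,\dots,\xi_d).$$
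For $N\Omega>2$ the summands have disjoint supports. So $Q^*$ is a probability measure. By (4) and the right inequality in (6),
$$\|Q^*-P_1\|_{\mathcal K}^2\le C\sum_{k\ge1}\kappa(kN\Omega-1)\le C\kappa(N\Omega-1).\tag{24}$$

Consider
$$\Theta(y)=\frac{1+\cos Ny}{\cos(\pi/N)-\cos y}.$$
The numerator is a polynomial of degree $N$ in $\cos y$ with a double root at $\cos(\pi/N)$. So $\Theta$ is a trigonometric polynomial of degree $N-1$ that vanishes at every node. It is positive at all other points with $\pi/N\le|y|\le\pi$.

Put $f(x)=p(x)\Theta(\Omega x_1)$. Then $Q^*f=0$, $f\ge0$ on $V^c$, and $f\ge c_Np$ on $(V\cup U)^c$. Moreover $\|f\|_2\le C_N$, and $\hat f$ is supported in $|\xi|\le(N-1)\Omega+\sqrt d$. If $Q$ satisfies the hypothesis of (23), then Cauchy–Schwarz, (4), and (24) give
$$c_N\int_{U^c}p\,dQ\le(Q-Q^*)f\le C_N\left(\frac{\kappa(N\Omega-1)}{\kappa((N-1)\Omega+\sqrt d)}\right)^{1/2}.$$

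The ratio tends to zero along some sequence $\Omega\to\infty$. Otherwise $\kappa((1+1/N)r)/\kappa(r)$ would be bounded below for large $r$, and $N$ iterations would show that the kernel is doubling. Along this sequence, any choice of such measures $Q$ converges weakly to $P_1$, by (24). So for each $\gamma>0$,
$$\limsup Q(U^c)\le\limsup\Big(\gamma^{-1}\int_{U^c}p\,dQ+Q\{p\le\gamma\}\Big)\le P_1\{p\le\gamma\}.$$
The right side tends to zero with $\gamma$. Hence (23) holds for some large $\Omega$, which proves the claim.

**Combining the stages.** We may assume $\varepsilon\le1/2$. Start with $\delta_1=\varepsilon/2$. Given $\delta_k$, take $V_k,U_k,Q_k^*$ from the claim, and define a probability measure by
$$dP_0^{(k)}\propto\mathbb I_{V_k^c}\prod_{j<k}\big(\mathbb I_{V_j^c}+\delta_{j+1}\mathbb I_{V_j}\big)\,dP_1 .$$
Its support is $V_k^c$, which carries $Q_k^*$. If the controls are drawn from $P_0^{(k)}$, then (5) and (23) show that $Q(U_k)\ge1-\delta_k$ eventually, a.s. Choose a sample size $n^{(k)}$, larger than all the previous ones, at which this holds with probability at least $1-2^{-k}$. Then set $\delta_{k+1}=\min\{\delta_k/2,\ 2^{-k}/n^{(k)}\}$.

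Finally, let
$$dP_0\propto\prod_{j\ge1}\big(\mathbb I_{V_j^c}+\delta_{j+1}\mathbb I_{V_j}\big)\,dP_1,\qquad U=\bigcup_kU_k,\qquad f_0=\mathbb I_U .$$
Since $\sum_k\delta_k\le\varepsilon$, almost every point lies in only finitely many $V_j$. So $P_0$ is equivalent to $P_1$, and the study is admissible.

The unnormalized densities of $P_0$ and $P_0^{(k)}$ have mass at least $1/2$ and differ by at most $3\delta_{k+1}$ in $L_1(P_1)$. The two laws of the first $n^{(k)}$ pairs $(X_i,T_i)$ therefore differ by at most $6\cdot2^{-k}$ in total variation. By Borel–Cantelli, $Q(U)\to1$ a.s. along $n^{(k)}$. Hence
$$\hat\tau_W=\hat P_1(U)-Q(U)\to P_1(U)-1\le-1+\varepsilon$$
along that subsequence. $\square$

*Proof of Theorem 5.* Since $\nu>1$, we have $\int\xi^2\kappa(|\xi|)\,d\xi<\infty$. By (4) and dominated convergence, $x\mapsto\mathcal K(x,\cdot)$ is differentiable in the RKHS norm. By (6), the RKHS contains $C_c^\infty$.

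Let $\mathbb P(T=1)=1/2$, $\alpha_k=2^{-k-2}$, and $\beta_k=\alpha_k/(\frac12+\alpha_k)$. The law $P_1$ puts mass $\frac12$ at $0$ and mass $\alpha_k$ at each of $x_k$ and $\beta_kx_k$, for $k\ge1$. The points $x_k\in(0,1]$ are chosen inductively.

Before choosing $x_k$, fix $\zeta_k\in C_c^\infty$ that equals one near $0$ and vanishes at the positive atoms already placed. We require $\zeta_k=1$ on $[0,x_k]$. The function $f_k(x)=(\beta_kx_k-x)\zeta_k(x)$ has RKHS norm at most some $C_k$ that does not depend on $x_k$.

Obtain $Q_k^*$ from $P_1$ by two moves. First, move the masses at $0$ and $x_k$ to their barycenter $\beta_kx_k$. Second, move all later atoms to $0$. By differentiability, the first move has $\mathcal K$-norm $o(x_k)$ as $x_k\to0$, and the second has norm $O(x_{k+1})$. Taking $x_k$ small, and then $x_{k+1}$ smaller still, ensures
$$0<\|Q_k^*-P_1\|_{\mathcal K}\le\beta_kx_k/(kC_k).$$

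Let $Z_k=\{0,\beta_kx_k\}\cup\{x_j,\beta_jx_j:j<k\}$, which carries $Q_k^*$. If the control law has support $Z_k$, then (5) shows that eventually, a.s.,
$$\beta_kx_k\big(Q\{0\}-Q_k^*\{0\}\big)=(Q-Q_k^*)f_k\le3C_k\|Q_k^*-P_1\|_{\mathcal K}.$$
Since $Q_k^*\{0\}=2^{-k-1}$, this gives $Q\{0\}\le3/k+2^{-k-1}$.

The sets $Z_k$ increase with $k$. Put $\gamma_1=1$ and $P_0^{(k)}\propto\sum_{j\le k}\gamma_j\operatorname{Unif}(Z_j)$. Choose increasing $n^{(k)}$ at which the last bound holds with probability at least $1-2^{-k}$ under $P_0^{(k)}$, and set $\gamma_{k+1}=\min\{\gamma_k/2,\ 2^{-k}/n^{(k)}\}$.

The law $P_0\propto\sum_j\gamma_j\operatorname{Unif}(Z_j)$ is equivalent to $P_1$ and is within $2\gamma_{k+1}$ of $P_0^{(k)}$ in total variation. By Borel–Cantelli, $Q\{0\}\to0$ a.s. along $n^{(k)}$. Hence $\hat\tau_W=\hat P_1\{0\}-Q\{0\}\to1/2$ along that subsequence. $\square$
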